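# Linear Spaces of Tensors with Zero Spectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly nonnegative tensor has positive spectral radius. For a complex tensor $T$, cancellation can make the spectral radius vanish even when the tensor $|T|$ of absolute values is strictly nonnegative. We determine how large a linear space of such tensors can be. We consider complex tensors of order $m\ge3$ and dimension $n\ge2$ that are symmetric in their last $m-1$ indices. We show that a linear space of tensors with zero spectral radius has dimension at most $u(n)=(m-1)\binom{n+m-2}{m}$, which extends Gerstenhaber's theorem on nilpotent matrices. In contrast with the matrix case, exactly $n!$ spaces attain the bound, and they are spanned by nonnegative tensors. Put $\delta(r)=\binom{r+m-3}{m-2}-1$. If the space must contain a tensor $T$ with $|T|$ strictly nonnegative, the largest dimension is exactly $u(n)-\delta(n)$, and the extremal spaces come from Belyi maps. If $|T|$ must be weakly irreducible, it is exactly $u(n)-\delta(n)-\delta(n-1)$.

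**Key words:** Tensor, spectral radius, strict nonnegativity, weak irreducibility, Gerstenhaber's theorem

**AMS subject classifications:** 15A18; 15A30; 15A69

## 1 Introduction

The Perron–Frobenius theory of tensors [2, 4] draws spectral conclusions from the positions of the positive entries. Hu, Huang and Qi [8] compared seven classes of nonnegative tensors defined by these positions. They proved that the spectral radius is positive on the widest class, the strictly nonnegative tensors. Hu and Qi [9, Theorem 4] then showed that a nonnegative tensor has positive spectral radius exactly when one of its principal subtensors is strictly nonnegative. These results fail for complex entries, because terms can cancel. We measure the failure by the dimensions of the linear spaces on which it occurs.

For matrices, the answer is classical. Gerstenhaber [6] proved that a space of nilpotent complex $n\times n$ matrices has dimension at most $\binom n2$, with equality only for conjugates of the strictly triangular matrices. A generic conjugate contains matrices with no zero entry, so all seven classes lead to the same number. The theorem has been extended to Lie algebras and structured matrices [3, 14]. For tensors, Galuppi, Gesmundo, Turatti and Venturello [5] studied the sets of tensors with a given characteristic polynomial, in the generic and the symmetric cases. Cartwright and Sturmfels [1] discussed nilpotency for a different notion of eigenvalue. We know of no earlier bound for linear spaces of higher order tensors with zero spectral radius.

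In the next section, we name these spaces *nil spaces* and construct examples. In Section 3, we prove that their largest dimension is $u(n)$.

In Section 4, we show that requiring a member $T$ with $|T|$ strictly nonnegative lowers the largest dimension by exactly $\delta(n)$. It follows that a nil space of dimension at least $u(n)-m+3$ becomes triangular after a permutation of the indices. This threshold is sharp.

In Section 5, we show that weak irreducibility lowers the largest dimension by a further $\delta(n-1)$, and we classify the extremal spaces of the strictly nonnegative case. This settles three of the seven classes for every $n$, and all seven for $n\le3$. Section 6 contains concluding remarks.

We now fix the notation and the standing assumptions. Throughout, $m\ge3$, $n\ge2$ and $d=m-1$. Following Qi [12] and Lim [10], $\lambda\in\mathbb C$ is an eigenvalue of $T=(T_{i_1\ldots i_m})$ if
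$$Tx^{m-1}=\lambda x^{[d]},\qquad x^{[d]}:=(x_1^d,\ldots,x_n^d),$$
for some nonzero $x\in\mathbb C^n$. The spectral radius $\rho(T)$ is the largest modulus of an eigenvalue. Symmetrizing the last $d$ indices does not change $Tx^{m-1}$, so all tensors are assumed symmetric in these indices.

Let $R_j$ be the space of forms of degree $j$ in $x_1,\ldots,x_n$. We identify $T$ with $f=Tx^{m-1}\in R_d^n$ and call $f_1,\ldots,f_n$ its *rows*. Put
$$N(j)=\dim R_j,\qquad u(n)=d\binom{n+d-1}{d+1},\qquad \delta(r)=\binom{r+d-2}{d-1}-1 .$$
We write $y\cdot z=\sum_i y_iz_i$. A vector of forms is *coprime* if its entries have no nonconstant common factor. "Generic" means "in a suitable nonempty Zariski open set". Our problem is the following: *how large can a linear space of tensors with zero spectral radius be, if it contains a tensor $T$ with $|T|$ in a prescribed class?*

## 2 Nil spaces

In this section, we introduce nil spaces and the examples that will turn out to be extremal. We first express the classes of [8] that we need in terms of rows.

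- $|T|$ is *strictly nonnegative* if no $f_i$ is zero.
- Draw an arc $i\to j$ when $x_j$ occurs in $f_i$. Then $|T|$ is *weakly irreducible* if this digraph is strongly connected, and *weakly primitive* if it is also aperiodic.
- $|T|$ is *essentially positive* if every $x_j^d$ occurs in every $f_i$.

The remaining classes are the irreducible, primitive and weakly positive tensors. Each lies between the essentially positive and the weakly irreducible tensors [8, Section 3].

**Definition 2.1.** A linear subspace $S\subseteq R_d^n$ is a *nil space* if $\rho(f)=0$ for all $f\in S$. It has a *zero row* if, for some $i$, we have $f_i=0$ for all $f\in S$.

A complex vector space is not a finite union of proper subspaces. Hence $S$ has no zero row exactly when it contains a tensor $T$ with $|T|$ strictly nonnegative.

Write $S(x)=\{f(x):f\in S\}\subseteq\mathbb C^n$. Since members of $S$ can be rescaled, $S$ is nil if and only if
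$$x^{[d]}\notin S(x)\quad\text{for all }x\ne0. \tag{1}$$
The matrix version of this condition is used by de Seguins Pazzis [13].

Let $I_k\subseteq R_d$ be the degree $d$ part of the ideal $(x_1,\ldots,x_k)$, and put $b_k=\dim I_k$. Counting monomials gives
$$b_0=0,\quad b_1=N(d-1),\quad b_k-b_{k-1}=\delta(n-k+1)+1,\quad \sum_{k=0}^{n-1}b_k=u(n). \tag{2}$$

**Definition 2.2.** Let $U_n=\{f:f_i\in I_{i-1}\text{ for all }i\}$. The $n!$ spaces obtained from $U_n$ by permuting the indices are the *triangular spaces*.

They have dimension $u(n)$ and are spanned by nonnegative tensors. Every nonnegative $T$ with $\rho(T)=0$ lies in one of them. Indeed, by [8, Section 2], no principal subtensor of $T$ is strictly nonnegative, so zero rows can be removed one after another.

**Example 2.1.** For $1\le r\le n$, put $P_r=x_1^d+\cdots+x_r^d$. Let $B_r$ consist of all $f$ such that
$$f_i\in I_{i-1}+\mathbb CP_r\ \ (i<r),\qquad f_1+\cdots+f_r=0,\qquad f_i\in I_{i-1}\ \ (i>r).$$
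Suppose that $f\in B_r$ and $f(x)=\lambda x^{[d]}$ with $\lambda\ne0$. Adding the first $r$ equations gives $P_r(x)=0$. The first $r-1$ equations then give $x_1=\cdots=x_{r-1}=0$ in turn, whence $x_r=0$. The other equations give $x=0$. So $B_r$ is nil, and
$$\dim B_r=u(n)-b_{r-1}+r-1=u(n)-\sum_{j=n-r+2}^n\delta(j).$$
We have $B_1=U_n$, and $B_2$ has no zero row. The digraph of a generic $T\in B_3$ contains the arcs $i\to1$, $1\to2$ and $2\to i$ for all $i$, so $|T|$ is weakly primitive. For a generic $T\in B_n$, the tensor $|T|$ is essentially positive.

For a subspace $F\subseteq\mathbb C^n$, let $S_F$ consist of the members of $S$ whose values all lie in $F$. The *corank* of $S$ on an irreducible variety $X\subseteq\mathbb P^{n-1}$ is the least codimension of $S(x)$ for $x\in X$. When $X=\mathbb P^{n-1}$, we simply speak of the corank of $S$.

**Lemma 2.1.** *Suppose that $S$ has corank $r$ on $X$, and let $F$ be a generic subspace of dimension $k$. Then $\dim(S(x)\cap F)=\max(k-r,0)$ for generic $x\in X$. In particular, if $r\ge k$, all members of $S_F$ vanish on $X$.*

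**Proof.** Fix $x_0\in X$ at which $S(x_0)$ has codimension $r$, and take $F$ in general position with respect to $S(x_0)$. The assertion follows from the lower semicontinuity of $\dim S(x)$ and $\dim(S(x)+F)$. $\square$

## 3 The largest dimension of a nil space

In this section, we bound the growth of $S_F$ as $F$ is enlarged one dimension at a time. For an algebraic set $Z\subseteq\mathbb P^{n-1}$, let $I(Z)\subseteq R_d$ be the space of forms of degree $d$ vanishing on $Z$. For a subspace $L\subseteq\mathbb C^n$, put
$$X_L=\{x\in\mathbb P^{n-1}:x^{[d]}\in L\}.$$
We first record three standard facts.

**Lemma 3.1.**

(i) *If $Z$ has a component of codimension at most $k\le n-1$, then $\dim I(Z)\le b_k$.*

(ii) *If $n\ge3$ and a generic plane meets $Z$ in at least $d$ points, then $\dim I(Z)\le b_1+1$.*

(iii) *If $n\ge3$ and $L$ has codimension two and is not a coordinate subspace, then $\dim I(X_L)\le b_1+1$.*

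**Proof.** (i) Some $n-k$ linear forms are algebraically independent on the cone over that component. The polynomials of degree $d$ in them form a subspace of codimension $b_k$ in $R_d$, and this subspace meets $I(Z)$ trivially.

(ii) By (i), we may assume that $Z$ has codimension two. Its components of that codimension then have total degree at least $d$. Projection from a generic point maps their union onto a hypersurface of the same degree in $\mathbb P^{n-2}$. The forms of degree $d$ in the $n-1$ coordinates of the projection have codimension $b_1$ in $R_d$. They meet $I(Z)$ in dimension at most one.

(iii) Exactly $\nu\ge n-1$ coordinates are not identically zero on $L$. Inside the corresponding coordinate subspace, $X_L$ is defined by $\nu-n+2$ forms of degree $d$. The map $x\mapsto x^{[d]}$ is finite, so this is a complete intersection and every component maps onto $\mathbb P(L)$. The map is a local isomorphism where the $\nu$ coordinates are nonzero, so the intersection is generically reduced. Its degree is therefore $d^{\nu-n+2}\ge d$, and (ii) applies. $\square$

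For a nil space $S$, define the algebraic set
$$Z(F)=\{x\in\mathbb P^{n-1}:S(x)+F\ne\mathbb C^n\}.$$
The next proof uses a Chern class, as is customary for spaces of matrices of fixed rank [16].

**Lemma 3.2.** *Let $S$ be nil and $\dim F=k\le n-1$. Then $Z(F)$ has a component of codimension at most $k$. Moreover, for generic $v\in\mathbb C^n$,*
$$\dim S_{F+\mathbb Cv}\le\dim S_F+\dim I(Z(F)). \tag{3}$$

**Proof.** For $k=0$, the first assertion follows from (1). Suppose that it fails for some $k\ge1$. Then some projective subspace $\Pi$ of dimension $k$ misses $Z(F)$.

Let $\pi:\mathbb C^n\to\mathbb C^n/F$ be the projection, and fix a Hermitian norm on $S$. For nonzero $x$ in the cone over $\Pi$, the linear map $f\mapsto\pi f(x)$ on $S$ is onto. Let $f^x\in S$ be the solution of $\pi f(x)=\pi x^{[d]}$ of least norm. It depends continuously on $x$ and is unchanged when $x$ is rescaled. Thus
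$$\psi(x)=x^{[d]}-f^x(x)$$
is continuous, takes values in $F$, and satisfies $\psi(tx)=t^d\psi(x)$. By (1), it never vanishes. So $\psi$ is a nowhere zero continuous section of $\mathcal O(d)^{\oplus k}$ on $\Pi$. This is impossible, since the top Chern number of that bundle is $d^k$.

For the second assertion, choose in each component of $Z(F)$ a point at which $\dim(S(x)+F)$ is largest. Take $v$ outside the proper subspaces $S(x)+F$ belonging to these finitely many points. Then $v\notin S(x)+F$ on a dense subset of $Z(F)$.

Every $f\in S_{F+\mathbb Cv}$ is uniquely of the form $cv+\tilde f$, where $c\in R_d$ and $\tilde f$ takes values in $F$. The form $c$ vanishes on that dense subset, so $c\in I(Z(F))$. The kernel of $f\mapsto c$ is $S_F$, and (3) follows. $\square$

**Theorem 3.1.** *Let $S$ be a nil space and let $F\subseteq\mathbb C^n$ be any subspace of dimension $k$. Then*
$$\dim S\le\dim S_F+\sum_{j=k}^{n-1}b_j. \tag{4}$$
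*In particular, the largest dimension of a nil space is $u(n)$.*

**Proof.** Enlarge $F$ to $\mathbb C^n$ by generic vectors, applying Lemma 3.2 and Lemma 3.1(i) at each step. This gives (4). For $F=0$, it reads $\dim S\le u(n)$, and $U_n$ attains this bound. $\square$

## 4 Nil spaces and strictly nonnegative tensors

In this section, we show that a large nil space must have a zero row. Here the assumption $m\ge3$ makes the answer differ from the one for matrices.

By (1), a nil space has corank at least one. Suppose that the corank is exactly one. Take the cofactors of $n-1$ members with generically independent values, and remove their common factor. This gives a coprime vector $y$ of forms of some degree $e$, with $y\cdot f=0$ for all $f\in S$. We call $y$ the *normal* of $S$. Put
$$P=y\cdot x^{[d]},\qquad q=\text{the product of the distinct irreducible factors of }P,\qquad s=\deg q.$$
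Since $S(x)=y(x)^\perp$ for generic $x$, condition (1) gives $P\ne0$. At a generic point of a component of $\{q=0\}$, we have $y(x)\ne0$, and the hyperplane $y(x)^\perp$ contains both $S(x)$ and $x^{[d]}$. By (1) again,
$$S\text{ has corank at least two on every component of }\{q=0\}. \tag{5}$$

The following lemma uses the logarithmic derivative, as does the Mason–Stothers theorem [11, 15].

**Lemma 4.1.** *Let $y$ be a coprime vector of forms of degree $e$ with at least two nonzero entries. Define $P,q,s$ as above, and suppose that $P\ne0$ and $e+s\le d$. Then $e+s=d$, and one of the following holds.*

(a) *$y$ is constant and has at least three nonzero entries.*

(b) *After a permutation of the indices, $y=(y_1,y_2,0,\ldots,0)$, the forms $y_1,y_2$ involve only $x_1,x_2$, and neither $x_1$ nor $x_2$ divides $q$.*

**Proof.** Since $s\ge1$, we have $e<d$. Note that if the $\sigma_j$ are forms of a common degree less than $d$, then no monomial occurs in two of the products $\sigma_jx_j^d$.

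The quotient $q\,\partial_iP/P$ is a polynomial. Hence
$$\sigma_{ij}:=qP\,\partial_i(y_j/P)=q\,\partial_iy_j-y_j\,\frac{q\,\partial_iP}{P}$$
is zero or a form of degree $e+s-1\le d-1$. Differentiating $\sum_j(y_j/P)x_j^d=1$ gives
$$\sum_j\sigma_{ij}x_j^d=-d\,q\,y_i\,x_i^{d-1}. \tag{6}$$
There is no cancellation on the left. So for $j\ne i$ we have $\sigma_{ij}=a_{ij}x_i^{d-1}$ with $a_{ij}\in\mathbb C$.

Suppose that $y_i\ne0$. Then $P$ has degree at least $d>e$ in $x_i$. Therefore $\partial_i(w/P)\ne0$ for every nonzero form $w$ of degree $e$. Taking $w=y_j$ shows that $a_{ij}\ne0$ whenever $j\ne i$ and $y_j\ne0$. Comparing degrees, we get $e+s=d$.

For $j,l\ne i$, the form $w=a_{il}y_j-a_{ij}y_l$ satisfies $\partial_i(w/P)=0$, so it is zero. If $y$ has at least three nonzero entries, it follows that any two of them are proportional. As $y$ is coprime, (a) holds.

Otherwise, let $y_1,y_2$ be the nonzero entries. For $i\ge3$, equation (6) gives $\sigma_{i1}=\sigma_{i2}=0$. Thus $y_1/y_2$ does not depend on $x_i$, and by coprimality neither do $y_1$ and $y_2$. If $x_1$ divided $q$, it would divide $q\,\partial_2P/P$, and hence the nonzero form $\sigma_{21}=a_{21}x_2^{d-1}$. This is absurd. The same argument applies to $x_2$, so (b) holds. $\square$

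**Lemma 4.2.** *If a nil space $S$ has no zero row, then $\dim S_F\le1$ for a generic two-dimensional $F$.*

**Proof.** If the corank is at least two, then $S_F=0$ by Lemma 2.1. Otherwise the normal $y$ has at least two nonzero entries, since there is no zero row.

Let $F$ have a generic basis $v_1,v_2$. The forms $y\cdot v_1$ and $y\cdot v_2$ are coprime, so every $f\in S_F$ can be written as
$$f=c\,\big((y\cdot v_2)v_1-(y\cdot v_1)v_2\big)$$
for some form $c$. By (5) and Lemma 2.1, $f$ vanishes on $\{q=0\}$, and so $q\mid c$. If $f\ne0$, then $s\le\deg c=d-e$. Lemma 4.1 gives $s=d-e$, so $c\in\mathbb Cq$. $\square$

**Theorem 4.1.** *The largest dimension of a nil space containing a tensor $T$ with $|T|$ strictly nonnegative is $u(n)-\delta(n)$.*

**Proof.** By Lemma 4.2, (4) and (2), such a space has dimension at most $1+u(n)-b_1=u(n)-\delta(n)$. The space $B_2$ attains the bound. $\square$

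**Theorem 4.2.** *Every nil space of dimension at least $u(n)-m+3$ is contained in a triangular space. In particular, the nil spaces of dimension $u(n)$ are exactly the $n!$ triangular spaces.*

**Proof.** We use induction on $n$, starting from dimension one, where the only nil space is $0$. Let $n\ge2$. Since $\delta(n)\ge\delta(2)=m-2$, Theorem 4.1 shows that $S$ has a zero row, say the first.

Deleting this row and setting $x_1=0$ maps $\{f:f_1=0\}$ onto the tensors of dimension $n-1$. The preimage of $U_{n-1}$ is $U_n$, so the kernel has dimension $u(n)-u(n-1)$. The image of $S$ therefore has dimension at least $u(n-1)-m+3$.

This image is nil, because an eigenvector of the smaller tensor extends by $x_1=0$ to an eigenvector of the original one. By induction, after permuting $2,\ldots,n$, the image lies in $U_{n-1}$. Hence $S\subseteq U_n$. $\square$

The threshold cannot be lowered.

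**Example 4.1.** Take all $f$ with $f_i\in I_{i-1}$ for $i\le n-2$ and
$$f_{n-1}\equiv-f_n\equiv c\,(x_{n-1}^d+x_n^d)\pmod{I_{n-2}}\quad\text{for some }c\in\mathbb C.$$
The argument of Example 2.1 shows that this space is nil. Its dimension is $u(n)-m+2$. It contains tensors with nonzero diagonal entries, so it lies in no triangular space.

## 5 Nil spaces and weakly irreducible tensors

The first two rows of a tensor in $B_2$ involve only $x_1$ and $x_2$. In this section, we show that every sufficiently large nil space without a zero row has such a block.

**Theorem 5.1.** *Let $n\ge3$, and let $S$ be a nil space with no zero row such that*
$$\dim S>u(n)-\delta(n)-\delta(n-1).$$
*Then $S$ has corank one, its normal satisfies $e+s=d$ and alternative (b) of Lemma 4.1, and*
$$(f_1,f_2)\in\mathbb C\,q\,(y_2,-y_1)\quad\text{for all }f\in S.$$

**Proof.** By (2) and (4), the hypothesis gives
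$$\dim S_F\ge b_1+3\quad\text{for every three-dimensional }F. \tag{7}$$
The sequence $N(j)$ is increasing and convex, with $N(0)=1$. Hence
$$N(i)+N(j)\le b_1+1\quad\text{if }i,j\ge0\text{ and }i+j\le d-1. \tag{8}$$
We proceed in three steps.

**Step 1. The corank is one and $e+s\le d$.**

Suppose not, and let $F$ be generic of dimension three. By Lemma 2.1 and (7), the generic value of $\dim S_F(x)$ is one or two.

Assume first that it is two. Then $S$ has corank one, so $e+s\ge d+1$. Identify $F$ with $\mathbb C^3$ by a generic basis, and let $y'$ be the restriction of $y$ to $F$. This vector is coprime, so the cross product of two members of $S_F$ is a polynomial multiple of $y'$. By (5) and Lemma 2.1, the cross product vanishes on $\{q=0\}$. Hence it is a multiple of $qy'$.

We now count leading terms. This count does not use (1), so we may change variables linearly and assume that $\dim S_F(1,0,\ldots,0)=2$. Choose rationally independent weights $w_1>\cdots>w_n>0$ and small distinct numbers $\varepsilon_1,\varepsilon_2,\varepsilon_3$. Give the monomial $x^\alpha$ in row $i$ the weight $w\cdot\alpha+\varepsilon_i$. Let $M_i$ be the set of monomials that occur in row $i$ as the heaviest term of some member of $S_F$. Then
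$$\dim S_F=|M_1|+|M_2|+|M_3|,$$
and $x_1^d$ lies in at least two of the $M_i$.

If several members have their heaviest terms in distinct rows, their minor in those rows is nonzero. Its heaviest monomial is the product of their heaviest monomials. All $3\times3$ minors vanish, so exactly two of the sets are nonempty, say $M_1$ and $M_2$.

The heaviest monomial of $qy_3'$ divides $\mu_1\mu_2$ for all $\mu_1\in M_1$ and $\mu_2\in M_2$. Let $\gamma_i\le d$ be the degree of $\gcd M_i$. Then $\gamma_1+\gamma_2\ge e+s\ge d+1$. By (8),
$$\dim S_F\le N(d-\gamma_1)+N(d-\gamma_2)\le b_1+1,$$
which contradicts (7).

So the generic value of $\dim S_F(x)$ is one, and we return to the original variables. We have $S_F=J_F\,z_F$, where $z_F$ is a coprime vector and $J_F$ is a space of forms. As $\dim J_F>N(d-1)$, the vector $z_F$ is constant and $J_F$ has no common factor. Thus $z_F\in S(x)$ outside a set of codimension at least two.

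Let $L$ be the span of the $z_F$ for all generic $F$. Finitely many of them span $L$, so
$$L\subseteq S(x)\quad\text{outside a set of codimension at least two}. \tag{9}$$
The space $L$ meets a generic $F$ nontrivially, so its codimension is at most two. By (1), $L\not\subseteq S(x)$ at every point of $X_L$. In view of (9), the codimension of $L$ is exactly two.

For generic $F$, the line $\mathbb Cz_F=F\cap L$ is a generic line of $L$. Hence $z_F\notin S(x)$ on a dense subset of $X_L$, and so $J_F\subseteq I(X_L)$. By (7) and Lemma 3.1(iii), $L$ is a coordinate subspace, say $L=\{z:z_1=z_2=0\}$.

If the corank of $S$ is at least two, then (9) gives $S(x)=L$ generically, and the first two rows are zero. If the corank is one, then $y=(y_1,y_2,0,\ldots,0)$, and each $f\in S$ has $(f_1,f_2)=c\,(y_2,-y_1)$ for some form $c$. By (5) and (9), $S(x)=L$ at generic points of $\{q=0\}$, so $q\mid c$. As $e+s>d$, this forces $c=0$. In both cases $S$ has a zero row, a contradiction.

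Lemma 4.1 now applies to the normal of $S$.

**Step 2. Alternative (a) does not occur.**

Suppose that it does. By (3), Lemma 4.2 and (7), we obtain a contradiction once we show that
$$\dim I(Z(F))\le b_1+1\quad\text{for generic two-dimensional }F. \tag{10}$$
The hypersurface $X=\{P=0\}$ is diagonal in at least three variables. So it is irreducible, and its generic plane section $C$ is a smooth curve of degree $d$.

If $S$ has corank at least three on $X$, then $X\subseteq Z(F)$, and (10) follows from Lemma 3.1(i). Otherwise, by (5), $x\mapsto S(x)$ defines a rational map $\Phi$ from $X$ to the projective space of hyperplanes of $y^\perp$.

Suppose that $\Phi$ is constant, with value $L$. Then $L$ is not a coordinate subspace, since $L\subseteq y^\perp$ has codimension two in $\mathbb C^n$ and $y$ has at least three nonzero entries. On $X_L\subseteq X$, condition (1) gives $S(x)\subsetneq L$. Thus $X_L\subseteq Z(F)$, and (10) follows from Lemma 3.1(iii).

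Suppose that $\Phi$ is not constant. It induces a nonconstant morphism on $C$, with $S(x)\subseteq\Phi(x)$ for all $x\in C$. Let $D=\deg\Phi^*\mathcal O(1)$. By Max Noether's theorem [7], a nonconstant map from a smooth plane curve of degree $d\ge2$ to $\mathbb P^1$ has degree at least $d-1$. Hence $D\ge d-1$.

On $C$ we have $x^{[d]}\in y^\perp$. Evaluating the equation of $\Phi(x)$ at $x^{[d]}$ gives a section of a line bundle of degree $D+d^2>0$. It vanishes at some $p\in C$. By (1), $S(p)\subsetneq\Phi(p)$, so $p\in Z(F)$.

Next, $F\cap y^\perp$ is spanned by a generic vector $v\in y^\perp$. By Bertini's theorem, $v\in\Phi(x)$ at $D$ distinct points of $C$, all different from $p$. At each of them $\dim(\Phi(x)+F)\le n-1$, so they also lie in $Z(F)$.

Thus the pairs consisting of a plane and a subspace $F$ for which the plane meets $Z(F)$ in at least $d$ points form a dense constructible set. For generic $F$, Lemma 3.1(ii) gives (10).

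**Step 3. The first two rows.**

We are now in alternative (b). Write
$$q=\ell_1\cdots\ell_s,\qquad \ell_a=x_2-\zeta_ax_1,$$
with distinct $\zeta_a$. Each $f\in S$ has $(f_1,f_2)=c_f\,(y_2,-y_1)$ with $c_f\in R_s$. We must show that $q$ divides every $c_f$. Suppose not, and number the factors so that $\ell_1,\ldots,\ell_t$, with $t\ge1$, are those that fail to divide some $c_f$.

Take generic $v,v_1,v_2\in\mathbb C^{n-2}$, and let
$$F=\{(z_1,\ z_2,\ z_1v_1+z_2v_2+z_3v):z\in\mathbb C^3\}.$$
Write $f'=(f_3,\ldots,f_n)$. A member of $S_F$ is determined by $c=c_f$ and a form $h\in R_d$, through
$$f'=c\,(y_2v_1-y_1v_2)+hv.$$
Fix $a\le t$, and let $H=\{\ell_a=0\}$, with coordinates $x_1,x_3,\ldots,x_n$. We claim the following for the members of $S_F$.

- **(A)** If $c|_H=0$, then $h|_H=0$.
- **(B)** Either all the forms $c|_H$ are divisible by one irreducible form that is not a multiple of $x_1$, or all are divisible by $x_1^s$.

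On $H$ we have $(x_1^d,x_2^d)=\kappa x_1^s(y_2,-y_1)$ with a constant $\kappa\ne0$. So by (1), the space
$$\widehat S(x)=\{(c_f(x),f'(x)):f\in S\}\subseteq\mathbb C^{n-1}$$
does not contain $(\kappa x_1^s,x_3^d,\ldots,x_n^d)$ for any $x\in H$. For members of $S_F$, we have on $H$
$$(c,f')=c\,(1,x_1^ew)+h\,(0,v),$$
where $w$ is a fixed nontrivial linear combination of $v_1$ and $v_2$. At any given point with $x_1\ne0$, the two vectors on the right span a generic plane. We may therefore argue as in Lemma 2.1. If $\widehat S$ has corank at least two on a given irreducible subvariety of $H$ not contained in $\{x_1=0\}$, then $c$ and $h$ vanish there.

If $H$ itself is such a subvariety, both claims hold. Otherwise $\widehat S$ has corank one on $H$, and there is a coprime homogeneous relation
$$\alpha c_f+\beta\cdot f'=0\quad\text{on }H,\ \text{for all }f\in S.$$
Here $\beta=(\beta_3,\ldots,\beta_n)\ne0$, because $a\le t$. For members of $S_F$, the relation reads
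$$(\alpha+x_1^e\,\beta\cdot w)\,c+(\beta\cdot v)\,h=0. \tag{11}$$
Since $\beta\cdot v\ne0$, this proves (A).

Put $Q=\kappa x_1^s\alpha+\sum_{j\ge3}\beta_jx_j^d$. As in (5), $Q\ne0$ and $\widehat S$ has corank at least two on each component of $\{Q=0\}$. So every irreducible factor of $Q$ other than $x_1$ divides all $c|_H$.

The same holds for every irreducible factor of $\beta\cdot v$ other than $x_1$. Indeed, $(\alpha,\beta)$ is coprime and $w$ is generic, so such a factor does not divide the coefficient of $c$ in (11).

It remains to prove (B) when $Q$ and $\beta\cdot v$ are both constant multiples of powers of $x_1$. As $v$ is generic, we then have $\beta=x_1^k\beta^0$ with a constant vector $\beta^0\ne0$. For some constant $\gamma$,
$$\kappa x_1^s\alpha=x_1^k\Big(\gamma x_1^d-\sum_{j\ge3}\beta_j^0x_j^d\Big).$$
The bracket is not divisible by $x_1$, so $k\ge s\ge1$. Coprimality gives $x_1\nmid\alpha$. Now (11) shows that $x_1^s$ divides $c|_H$, and (B) is proved.

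Finally, we count dimensions. For $0\le a\le t$, let $K_a$ be the space of those $c_f$, with $f\in S_F$, that are divisible by $\ell_{a+1}\cdots\ell_s$. Then $K_t$ contains all these $c_f$, and $\dim K_0\le1$.

For $a\ge1$, restriction of $K_a$ to $\{\ell_a=0\}$ has kernel $K_{a-1}$. The restricted forms have degree $s$ and are divisible by $x_1^{s-a}$. By (B), they are all divisible by one form of degree at least $s-a+1$. Therefore
$$\dim K_t\le1+\sum_{a=1}^t\binom{n+a-3}{a-1}=1+N(t-1).$$
By (A), $c=0$ implies $\ell_1\cdots\ell_t\mid h$. Hence, by (8),
$$\dim S_F\le1+N(t-1)+N(d-t)\le b_1+2.$$
This contradicts (7), and the theorem follows. $\square$

**Theorem 5.2.** *The largest dimension of a nil space containing a tensor $T$ with $|T|$ weakly irreducible is $u(n)-\delta(n)-\delta(n-1)$. The same holds with "weakly primitive" in place of "weakly irreducible".*

**Proof.** Such a space has no zero row. For $n=2$, we have $\delta(1)=0$, and the result follows from Theorem 4.1 and the space $B_2$.

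Let $n\ge3$. If the dimension were larger, Theorem 5.1 would show that no arc leaves $\{1,2\}$ in the digraph of any member. This contradicts weak irreducibility. The space $B_3$ attains the bound for both classes. $\square$

Theorem 5.1 also identifies the extremal spaces of Theorem 4.1. A *diagonal similarity* is a map $f(x)\mapsto A^{-d}f(Ax)$ with $A$ diagonal and invertible. It preserves eigenvalues.

**Corollary 5.1.** *Up to a permutation of the indices, the nil spaces of dimension $u(n)-\delta(n)$ with no zero row are exactly the spaces*
$$\{f:\ (f_1,f_2)\in\mathbb C\,q\,(y_2,-y_1),\ \ f_i\in I_{i-1}\text{ for }i\ge3\}, \tag{12}$$
*where $y_1,y_2$ are nonzero coprime forms of degree $e<d$ in $x_1,x_2$, and the product $q$ of the distinct linear factors of $y_1x_1^d+y_2x_2^d$ has degree $d-e$. For each such pair,*
$$\varphi=-\frac{y_1x_1^d}{y_2x_2^d}:\ \mathbb P^1\to\mathbb P^1$$
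*is a Belyi map, that is, it is branched only over $0,1,\infty$. For fixed $m$ and $n$, there are finitely many of these spaces up to diagonal similarity.*

**Proof.** Let $f$ lie in (12), and suppose that $f(x)=\lambda x^{[d]}$ with $\lambda\ne0$. Pairing with $y$ gives $q(x)=0$. Hence $x_1=x_2=0$, and then $x=0$. So (12) is nil. It has no zero row and has the stated dimension.

Conversely, let $S$ be extremal. For $n=2$, the proof of Lemma 4.2 with $F=\mathbb C^2$ gives (12). For $n\ge3$, we have $\delta(n-1)>0$, so Theorem 5.1 gives the first two rows. Deleting these rows and setting $x_1=x_2=0$ produces a nil space $S'$, and
$$\dim S\le1+(n-2)b_2+\dim S'\le1+(n-2)b_2+u(n-2)=u(n)-\delta(n).$$
Both inequalities must be equalities. By Theorem 4.2, $S'$ is triangular (it is $0$ if $n=3$), and (12) follows.

By Lemma 4.1(b), the numerator and denominator of $\varphi$ are coprime, so $\deg\varphi=d+e$. The set $\varphi^{-1}\{0,1,\infty\}$ has at most $2(e+1)+(d-e)=\deg\varphi+2$ points. The Riemann–Hurwitz formula leaves no room for further branching.

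Up to isomorphism, there are finitely many covers of degree less than $2d$ branched only over $0,1,\infty$. On each, there are finitely many choices for the points $x_1=0$ and $x_2=0$. These choices determine $\varphi$ up to a rescaling of $x_1/x_2$. Such a rescaling is a diagonal similarity, and $\varphi$ determines (12). $\square$

**Example 5.1.** For $m=3$, the identity
$$(x_1+3x_2)x_1^2+(3x_1+x_2)x_2^2=(x_1+x_2)^3$$
gives $e=1$ and the tensor
$$f=\big(3x_1^2+4x_1x_2+x_2^2,\ -x_1^2-4x_1x_2-3x_2^2\big).$$
It has no zero entry, and its spectral radius is zero.

The table collects the results for the seven classes of [8], with $m\ge3$. Its last line follows from Theorem 5.2 and the space $B_n$.

| Condition on $\lvert T\rvert$ for some $T\in S$ | Largest dimension of a nil space $S$ |
|---|---|
| none | $u(n)$ |
| strictly nonnegative | $u(n)-\delta(n)$ |
| weakly irreducible, or weakly primitive | $u(n)-\delta(n)-\delta(n-1)$ |
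| irreducible, primitive, weakly positive, or essentially positive | between $u(n)-\sum_{j=2}^n\delta(j)$ and $u(n)-\delta(n)-\delta(n-1)$ |

The two bounds in the last line agree when $n\le3$.

## 6 Conclusions and remarks

We extended Gerstenhaber's theorem to complex tensors of order at least three that are symmetric in their last $m-1$ indices. The largest nil spaces are spanned by nonnegative tensors, so cancellation does not increase the largest dimension. Unlike for matrices, forcing cancellation decreases it. We found the exact decrease for the strictly nonnegative, weakly irreducible and weakly primitive classes.

For the four remaining classes and $n\ge4$, we have proved only the bounds in the table. We expect $B_n$ to be optimal. It would also be of interest to classify the extremal spaces of Theorem 5.2.
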